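# Dating an endogenous volatility jump in noisy Itô semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the time of a volatility jump can be recovered from $n$ noisy observations of an Itô semimartingale when this time may depend on the latent price. The optimal rate is $n^{-1/2}(\log n)^{3/4}$. A feasible spectral estimator attains it for arbitrary càdlàg volatility, price jumps of any activity index below two, and noise with four moments. For Gaussian noise we construct one fixed model in which no estimator converges faster, and we show that the minimax error has tails of quartic exponential order with an explicit constant. Estimators with the classical exponential tails at deterministic change points lose a full factor $\log n$.

*Keywords:* Change-point estimation, endogeneity, market microstructure, minimax rate, volatility jump

*MSC 2010:* 62M10, 62G20

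## 1. Introduction

Retrospective change-point analysis usually treats the break date as an unknown constant. In a stochastic volatility model the date is a feature of the realized path, and the price itself may set off the break. We study the effect of this dependence in the standard model for high-frequency data. The latent log-price is
$$X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\tag{1}$$
with a Brownian motion $W$ and
$$J_t=\int_0^t\!\!\int\delta(s,y)\mathbb 1_{\{|\delta|\le1\}}\big(\mu(ds,dy)-ds\,\lambda(dy)\big)+\int_0^t\!\!\int\delta(s,y)\mathbb 1_{\{|\delta|>1\}}\,\mu(ds,dy).$$
Here $\mu$ is a Poisson random measure with intensity $ds\otimes\lambda(dy)$. We observe
$$Y_{i/n}=X_{i/n}+\varepsilon_i,\qquad i=0,\dots,n.\tag{2}$$

Without noise, volatility change points are estimated by Iacus and Yoshida (2012) and Bibinger, Jirak and Vetter (2017). Under noise, Bibinger and Winkelmann (2018) test for volatility jumps at price-jump times. The closest work is Bibinger and Madensoy (2019), who build on the spectral method of Reiß (2011) and Altmeyer and Bibinger (2015). In their Section 4.4 they locate a volatility jump up to an error of order $n^{-1/2+\epsilon}$. They require a continuous price, Hölder-type regularity away from the jump and all moments of the noise, and they conjecture an extension to price jumps. We know of no sharper published bound.

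Their formulation is path-wise, and their noise lives on an extension of the space that carries $X$ and $\sigma$. In such a setting the jump time can react to the efficient price but not to the noise. How precisely can such a time be located?

Two answers suggest themselves. Deterministic times can be located at rate $n^{-1/2}$, while a uniform bound over all candidate times suggests $n^{-1/2}\log n$. Our main theorems show that the optimal rate lies strictly between them:
$$\rho_n=n^{-1/2}(\log n)^{3/4}.$$
They also give the exact constant in the tail of the minimax error. The upper bound removes the regularity assumption, allows price jumps and needs only four moments. Its spectral weights differ from the variance-minimizing ones and concentrate on frequencies where the noise dominates the signal.

Path-dependent change times are familiar in sequential detection, where Moustakides (2008) uses them to interpret Lorden's criterion. Moustakides (2019) distinguishes change mechanisms that see a hidden state from those that see the observations, and derives optimal Shewhart tests. Niesen and Tchamkerten (2009) track a given stopping time through noisy observations. These works do not address retrospective localization rates.

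Section 2 states the problem and the assumptions. Section 3 constructs the estimator. Section 4 presents the asymptotic results and the ideas behind them, and Section 5 contains the proofs.

## 2. Estimation problem and theoretical setup

The process (1) is defined on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, which satisfies the usual conditions. The noise is defined on an extension.

**Assumption 2.1.** The drift $\alpha$ is locally bounded. The volatility $\sigma$ is adapted and càdlàg, with $\inf_{t\le1}\sigma_t>0$ almost surely.

**Assumption 2.2.** The function $\delta$ is predictable, and $\sup_y|\delta(t,y)|/\gamma(y)$ is locally bounded for a deterministic $\gamma\ge0$ with $\int_{\{\gamma>0\}}(1\wedge\gamma^r)\,d\lambda<\infty$ for some $r\in[0,2)$.

**Assumption 2.3.** The $\varepsilon_i$ are i.i.d. and independent of $\mathcal F$, with mean zero, variance $\eta^2>0$ and finite fourth moment.

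Let $\Omega_1$ be the event that $\sigma^2$ has a unique jump of largest absolute size on $(0,1]$, at a time $\theta<1$. We estimate $\theta$ on $\Omega_1$. There may be infinitely many smaller jumps. Write $a=\sigma^2_{\theta-}$ and $b=\sigma^2_\theta$, and define
$$K=\int_{a\wedge b}^{a\vee b}|b-s|^{1/4}\Big|\frac1a-\frac1s\Big|^{3/4}ds,\qquad z(x)=\frac2{\sqrt3}\Big(\frac{Kx}{\pi\eta}\Big)^2.\tag{3}$$

For lower bounds we use the *two-level model*
$$X_t=\sqrt a\,W_{t\wedge\theta}+\sqrt b\,(W_t-W_{t\wedge\theta}),\qquad\varepsilon_i\sim N(0,\eta^2).\tag{4}$$
Here $a\ne b$ and $\eta$ are known positive constants. The time $\theta$ belongs to the set $\mathcal T$ of stopping times of $W$ with values in $[1/4,3/4]$. We write $\mathbb P_\theta$ for probabilities in this model and set
$$R_n(x)=\inf_{\tilde\theta}\sup_{\theta\in\mathcal T}\mathbb P_\theta\big(|\tilde\theta-\theta|>x\rho_n\big),$$
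where the infimum is over all estimators based on (2). Throughout, $\ell=\log n$ and $\Phi$ is the standard normal distribution function.

## 3. The statistical methods

### 3.1. Spectral statistics and weights

For an integer $m$ and $1\le j\le m-1$, put
$$\varphi_j(i)=\sqrt{\tfrac2m}\sin\tfrac{\pi ji}m,\qquad\chi_j(i)=\sqrt{\tfrac2m}\cos\tfrac{\pi j(i-1/2)}m,\qquad\omega_j=2\sin\tfrac{\pi j}{2m}.$$
The $\varphi_j$ are orthonormal on $\{1,\dots,m-1\}$ and the $\chi_j$ on $\{1,\dots,m\}$. We have $2j/m\le\omega_j\le\pi j/m$ and
$$\varphi_j(i)-\varphi_j(i-1)=\omega_j\chi_j(i),\qquad\chi_j(i)-\chi_j(i+1)=\omega_j\varphi_j(i).\tag{5}$$
With $h=m/n$, the $k$-th *bin* is $((k-1)h,kh]$. For a process $L$ with increments $\Delta_i^nL=L_{i/n}-L_{(i-1)/n}$, the spectral statistics are
$$S_{jk}(L)=\sqrt n\sum_{i=1}^{m-1}\varphi_j(i)\,\Delta^n_{(k-1)m+i+1}L=\int\psi_{jk}\,dL.$$
The step functions $\psi_{jk}$ are orthonormal in $L^2$ and bounded by $\sqrt{2/h}$. Hence the $S_{jk}(W)$ are i.i.d. standard normal. By (5),
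$$S_{jk}(\varepsilon)=-\sqrt n\,\omega_j\sum_{i=1}^m\chi_j(i)\,\varepsilon_{(k-1)m+i}.\tag{6}$$
These variables are uncorrelated, have variances $v_j=n\omega_j^2\eta^2$, and are independent across bins.

For $u\ge0$, let $s(u)$ be the unique solution between $a$ and $b$ of
$$b-s=(Ku)^4\Big(\frac1a-\frac1s\Big),\qquad\text{and set}\qquad w_{a,b}(u)=\frac1a-\frac1{s(u)}.\tag{7}$$
The function $w_{a,b}$ supplies our weights, and $s$ is the least favourable variance profile.

### 3.2. The estimator

Fix $x>0$ and an integer $M\ge1$. Set
$$m=\Big\lfloor\frac{2xn\rho_n}{M+1}\Big\rfloor,\qquad\Lambda=\frac\ell M,\qquad x_M=\frac{Mx}{M+1},\qquad\hat\eta^2=\frac1{2\lfloor\sqrt n\rfloor}\sum_{i=1}^{\lfloor\sqrt n\rfloor}(\Delta_i^nY)^2.$$
For a weight function $f$, define
$$T_k(f)=\frac1\Lambda\sum_{j=1}^{m-1}f(j/\Lambda)\big(S_{jk}^2(Y)-n\omega_j^2\hat\eta^2\big).$$

*First stage.* Group the bins into *big blocks* of $G=\lceil\ell^2\rceil$ consecutive bins. Let $\mathrm{Med}_i$ be a median of $T_k(\mathbb 1_{(0,1]})$ over the $i$-th big block, and let $\hat\imath$ maximize $|\mathrm{Med}_{i+1}-\mathrm{Med}_{i-1}|$. Put
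$$\hat a=\mathrm{Med}_{\hat\imath-3},\qquad\hat b=\mathrm{Med}_{\hat\imath+3},\qquad\hat w=w_{\hat a,\hat b}.$$
If $\hat a$ and $\hat b$ are not well-defined distinct positive numbers, set $\hat\theta_n=1/2$.

*Second stage.* The $k$-th *window* consists of the bins $k,\dots,k+M-1$. Each window inside the big blocks $\hat\imath-2,\dots,\hat\imath+2$ casts a vote. The vote is $V_k=1$ if
$$\frac1M\sum_{i=k}^{k+M-1}T_i(\hat w)>\hat b\int_0^\infty\hat w(u)\,du-\frac13,\tag{8}$$
and $V_k=-1$ otherwise. Let $\hat k$ minimize $\sum_{i\le k}V_i$ over these windows, and set
$$\hat\theta_n=\Big(\hat k+\frac{M-1}2\Big)h.\tag{9}$$
Price jumps need not be truncated, because a single bin has bounded influence on the ranks and on the votes.

## 4. Asymptotic theory

### 4.1. The optimal rate and the tail constant

**Theorem 4.1.** *Grant Assumptions 2.1–2.3 and fix any $x>0$ and $M\ge1$. Then, on $\Omega_1$,*
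$$\hat\theta_n-\theta=O_{\mathbb P}\big(n^{-1/2}(\log n)^{3/4}\big).$$
*If $r=0$, then moreover, on $\Omega_1$,*
$$\mathbb P\big(|\hat\theta_n-\theta|>x\rho_n\,\big|\,\mathcal F\big)\le12M\,\Phi(-z(x_M))+o_{\mathbb P}(1).\tag{10}$$

The rate cannot be improved, even in a model that is fully known and does not vary with $n$.

**Theorem 4.2.** *In model (4) there is one stopping time $\theta\in\mathcal T$ such that, for every $x>0$,*
$$\limsup_{n\to\infty}\ \inf_{\tilde\theta}\ \mathbb P_\theta\big(|\tilde\theta-\theta|>x\rho_n\big)\ge\Phi(-z(x)).$$

For the minimax risk, the bounds hold along the whole sequence.

**Theorem 4.3.** *For all $x>0$ and $M\ge1$,*
$$\Phi(-z(x))\le\liminf_{n\to\infty}R_n(x)\le\limsup_{n\to\infty}R_n(x)\le12M\,\Phi(-z(x_M)).$$
*In particular, as $x\to\infty$, both the lower and the upper limit are of the form*
$$\exp\Big(-\frac23\Big(\frac{Kx}{\pi\eta}\Big)^4+O(\log x)\Big).$$

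### 4.2. Key ideas of the proofs

On a window of length $L/\sqrt n$, the $j$-th spectral statistic has variance close to $\sigma^2+\pi^2\eta^2j^2/L^2$. Most of the information on $\sigma^2$ therefore lies in the first $L$ frequencies.

A stopping time can wait for the most misleading of about $\sqrt n$ windows. In this way it can alter the variances of about $\log n$ spectral coefficients of $W$, so that the lowest frequencies look as if the jump had already happened. It has no influence on the noise. The information in the remaining frequencies is of order
$$\sum_{j>\log n}\frac{L^4}{j^4}\asymp\frac{L^4}{(\log n)^3},$$
which is of order one for $L=(\log n)^{3/4}$.

The constant comes from minimizing $\int(b-s)^2u^{-4}du$ subject to $\int I(s/a)\,du\le1$, where $I(y)=y-1-\log y$. The Lagrange equation is (7). For the upper bound, a Chernoff inequality shows that no window imitates the post-jump regime better than this solution. For the lower bound, rejection sampling selects a window that follows it.

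Several ingredients have precedents. Least favourable pairs are used for confidence limits by Huber (1968) and for minimax testing in Ingster and Suslina (2003). Imitating the output of a noisy channel with few inputs is the theme of Han and Verdú (1993), and rejection sampling at a relative entropy cost appears in Harsha et al. (2010). The nested construction behind Theorem 4.2 resembles that of fast points in Orey and Taylor (1974).

### 4.3. Comparison with deterministic change points

**Proposition 4.4.** *Consider model (4), and let $t\in[1/4,3/4]$ denote deterministic change points.*

*(i) There are estimators $\tilde\theta_n$ and constants $c_0,C_0>0$ with*
$$\sup_t\mathbb P_t\big(\sqrt n\,|\tilde\theta_n-t|>y\big)\le C_0e^{-c_0y}\qquad\text{for all }n\text{ and }y>0.\tag{11}$$

*(ii) Any estimators satisfying (11) obey*
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \sup_{\theta\in\mathcal T}\mathbb P_\theta\big(|\tilde\theta_n-\theta|>c\,n^{-1/2}\log n\big)=1.$$

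*(iii) If $\sup_t\mathbb P_t(|\tilde\theta_n-t|>x\rho_n)\to0$ for some $x$, then $\sup_{\theta\in\mathcal T}\mathbb P_\theta(|\tilde\theta_n-\theta|>x\rho_n)\to1$ for every $x$.*

Thus no estimator attains both the rate $n^{-1/2}$ uniformly over deterministic times and the rate $\rho_n$ uniformly over stopping times.

**Remark 4.5.** The lower bounds are worst-case statements over adapted càdlàg volatilities. They are not claimed for the subclass in which volatility jumps arrive with bounded intensity, as under the semimartingale condition in the alternative of Bibinger and Madensoy (2019). We also leave open the case $r=2$, and whether (10) extends to $0<r<2$.

## 5. Proofs

The constants $c,C>0$ may change from line to line. Put $\bar w(u)=\min(1,u^{-4})$ and $\|f\|_*=\sup_{u>0}|f(u)|/\bar w(u)$. Integrals in $u$ are over $(0,\infty)$.

### 5.1. Two elementary lemmas

**Lemma 1.** *For $w=w_{a,b}$ we have $\|w\|_*<\infty$ and $|b-s(u)|\le C\min(1,u^4)$. The map $(a,b)\mapsto w_{a,b}$ is $\|\cdot\|_*$-continuous on $\{a,b>0,\ a\ne b\}$. Moreover,*
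$$\int I(s/a)=1,\qquad\int\frac{(b-s)^2}{u^4}=\frac23K^4,\qquad\int w\,(b-s)=\frac23,\qquad\int w^2u^4=\frac2{3K^4}.$$

*Proof.* By (7), $Ku=|b-s|^{1/4}|w|^{-1/4}$, so $s$ moves monotonically from $b$ to $a$. Both $w$ and $b-s$ are bounded, which gives the two bounds. The function $w(u)$ is jointly continuous in $(a,b,u)$ for $u\in[0,1]$, and so is $u^4w(u)=(b-s)/K^4$ for $u\in[1,\infty]$. This gives continuity in $\|\cdot\|_*$.

Since $dI(s/a)=w\,ds$, integration by parts and (3) yield
$$\int I(s/a)\,du=\int u|w|\,|ds|=1,\qquad\int\frac{(b-s)^2}{u^4}\,du=\frac23\int\frac{|b-s|}{u^3}\,|ds|=\frac23K^4.$$
The other identities follow from $b-s=(Ku)^4w$. ∎

**Lemma 2.** *Let $V_k\in\{-1,1\}$ be indexed by a finite integer interval containing $\kappa-M$ and $\kappa$, and let $\hat k$ minimize the partial sums. Call $k$ wrong if $k\le\kappa-M$ and $V_k=1$, or if $k>\kappa$ and $V_k=-1$.*

*Let $A_k$ be events of probability at most $p<1/2$ that are independent within each residue class modulo $M$. Suppose $\{k\text{ is wrong}\}\subset A_k$ for all but $q$ fixed indices. Then the distance $D$ from $\hat k$ to $[\kappa-M,\kappa]$ satisfies $\mathbb P(D\ge d)\le Ce^{-cd}$, with constants depending only on $p,q,M$. If $q=0$, then $\mathbb P(D>0)\le4Mp$.*

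*Proof.* If $D=i>0$, minimality forces at least half of the $i$ indices $\kappa+1,\dots,\kappa+i$, or of the $i$ indices $\kappa-M,\dots,\kappa-M-i+1$, to be wrong. In some residue class, at least $(i/2-q)/M$ of at most $i/M+1$ independent events then occur. Hoeffding's inequality and summation over $i\ge d$ give the first claim.

If $q=0$, then on one of the two sides some residue class has a nonempty initial segment in which at least half of the events occur. A simple random walk with upward probability $p$ is nonnegative at some positive time with probability $p+(1-p)\frac p{1-p}=2p$. A union bound over both sides and the $M$ classes gives the second claim. ∎

### 5.2. Proof of Theorem 4.1

By localization (Jacod and Protter, 2012, Section 4.4.1), we may assume that $\alpha,\sigma,\gamma$ are bounded and $|\delta|\le\gamma$. Then $\int\gamma^{r'}d\lambda<\infty$ for $r'=r\vee1$.

Choose $\varpi>0$ with $r'(1/4+\varpi)<1/2$ and put $c_n=n^{-1/4-\varpi}$. Then $hc_n^{-r'}$ tends to zero at a polynomial rate. An atom $(t,y)$ of $\mu$ is *large* if $\gamma(y)>c_n$. For $\zeta\in(0,1)$, bin $k$ is *regular* if it contains no large atom and $|\sigma_t-\sigma_{(k-1)h}|\le\zeta$ throughout the bin. Write
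$$Q_k(f;L)=\Lambda^{-1}\sum_jf(j/\Lambda)S^2_{jk}(L).$$

**Lemma 3.** *There are constants $C,q$ such that, for each $\zeta$, the following holds with probability tending to one. No big block contains more than $q$ large atoms. All bins satisfy $Q_k(\bar w;W)\le C$. All regular bins satisfy, for every $f$,*
$$Q_k(\bar w;X)\le C,\qquad\big|Q_k(f;X)-\sigma^2_{(k-1)h}Q_k(f;W)\big|\le C\zeta\|f\|_*.$$

*Proof.* For large $n$ there are at most $\sqrt n$ bins. The number of large atoms in a big block is Poisson with mean at most $CGhc_n^{-r'}$. A union bound proves the first claim for large $q$.

For the Brownian terms we use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Let
$$R_j=\int\psi_{jk}(t)\,(\sigma_t-\sigma_{(k-1)h})\,\mathbb 1_{\{|\sigma_t-\sigma_{(k-1)h}|\le\zeta\}}\,dW_t.$$
Orthonormality and the exponential martingale give $\mathbb E\exp(\sum y_jR_j)\le\exp(\zeta^2\sum y_j^2/2)$. Put $\bar w_j=\bar w(j/\Lambda)$, so that $\sum\bar w_j\le4\ell/3$. Insert $y_j=\xi_j\sqrt{\bar w_j/2}\,/\zeta$ with independent standard normal $\xi_j$ and integrate them out:
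$$\mathbb E\exp\Big(\frac{\sum\bar w_jR_j^2}{4\zeta^2}\Big)\le\prod_j(1-\bar w_j/2)^{-1/2}\le e^{2\ell/3}.$$
Thus $\Lambda^{-1}\sum\bar w_jR_j^2\le8M\zeta^2$, except with probability at most $1/n$. The same calculation bounds $Q_k(\bar w;W)$ by $8M$. Both bounds therefore hold for all bins with probability tending to one.

On a regular bin, $S_{jk}(X)-\sigma_{(k-1)h}S_{jk}(W)$ is the sum of $R_j$, a drift term and $S_{jk}(J')$. Here $J'$ is the compensated sum of the jumps with $\gamma\le c_n$. The drift, including the remaining compensator, is bounded by $Cc_n^{1-r'}$. By Bessel's inequality its squared coefficients sum to at most $Chc_n^{2-2r'}\le Chc_n^{-r'}\to0$.

For $p\ge2$, Kunita's inequality bounds the $p$-th absolute moment of a compensated Poisson integral of $H$ by $C_p\,\mathbb E[(\iint H^2)^{p/2}+\iint|H|^p]$; see Applebaum (2009, Theorem 4.4.23). For $S_{jk}(J')$ we have $\iint H^2\le Cc_n^{2-r'}$ and $|H|\le Cn^{-\varpi}$. Hence $\mathbb E|S_{jk}(J')|^p\le C/n$ for large $p$. Jensen's inequality gives $\mathbb E\,Q_k(\bar w;J')^{p/2}\le C/n$, so $\max_kQ_k(\bar w;J')=o_{\mathbb P}(1)$.

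Consequently $Q_k(\bar w;X-\sigma_{(k-1)h}W)\le C\zeta^2$ on all regular bins, with probability tending to one. The Cauchy–Schwarz inequality completes the proof. ∎

Let $\kappa=\lceil\theta/h\rceil$ be the bin containing $\theta$. The next lemma limits how misleading a window can be.

**Lemma 4.** *On $\Omega_1$, with $w=w_{a,b}$,*
$$\max_k\frac aM\sum_{i=k}^{k+M-1}Q_i(w;W)\le b\int w-\frac23+o_{\mathbb P}(1),\tag{12}$$
$$\max_{\kappa<k\le\kappa+4G}\Big|Q_k(w;W)-\int w\Big|=o_{\mathbb P}(1).\tag{13}$$
*The first maximum is over all windows in $[0,1]$.*

*Proof.* By Lemmas 1 and 3, all expressions are equicontinuous in $(a,b)$ on compact sets, with probability tending to one. Using a finite net, it suffices to prove the claims with a deterministic pair in place of $(a,b)$.

Denote the $k$-th expression on the left of (12) by $U_k$. Since $M\Lambda=\ell$ and $1-aw=a/s$,
$$\mathbb Ee^{\ell U_k/2}=\prod_j\Big(\frac{s(j/\Lambda)}a\Big)^{M/2}=\exp\Big(\frac\ell2\Big(\int\log\frac sa+o(1)\Big)\Big).$$
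As $ws=s/a-1$, Lemma 1 gives $\int\log(s/a)=\int ws-1$. Therefore
$$\mathbb P\Big(U_k>\int ws+\zeta\Big)\le n^{-(1+\zeta)/2+o(1)}.$$
There are at most $\sqrt n$ windows and $\int ws=b\int w-2/3$. This proves (12).

The jumps of $\sigma$ are exhausted by countably many stopping times. It thus suffices to prove (13) with $\theta$ replaced by a stopping time. Then $\kappa h$ is a stopping time, and the $S_{jk}(W)$ with $k>\kappa$ are i.i.d. standard normal. Each $Q_k(w;W)$ has mean $\int w+o(1)$ and, by Rosenthal's inequality, sixth central moment $O(\ell^{-3})$. A union bound over $4G=O(\ell^2)$ bins proves (13). ∎

**Lemma 5.** *We have $T_k(f)=Q_k(f;X)+N_k(f)+B_k(f)+o_{\mathbb P}(1)\|f\|_*$, uniformly in $k$ and $f$. The terms are linear in $f$. The $N_k(f)$ are i.i.d. functions of the noise in bin $k$, and $B_k(f)$ depends only on this noise and on $X$. They satisfy*
$$\mathbb EN_k(f)^2\le C\|f\|_*^2,\qquad\mathbb E[B_k(f)^2\mid\mathcal F]\le C\ell^{-1/2}\|f\|_*^2\,Q_k(\bar w;X).$$
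*For $f=\mathbb 1_{(0,1]}$ and for deterministic $f=w_{a,b}$,*
$$N_k(f)\xrightarrow{d}N\Big(0,\ \frac{M\pi^4\eta^4}{8x_M^4}\int f^2u^4\Big).$$

*Proof.* Set
$$N_k(f)=\frac1\Lambda\sum_jf(j/\Lambda)\big(S_{jk}^2(\varepsilon)-v_j\big),\qquad B_k(f)=\frac2\Lambda\sum_jf(j/\Lambda)S_{jk}(X)S_{jk}(\varepsilon),$$
and $\beta_j=\Lambda^{-1}f(j/\Lambda)\,n\omega_j^2$. With $u=j/\Lambda$ we have $n\omega_j^2\le Cu^2\sqrt\ell$, and $n\omega_j^2\sim\pi^2u^2\sqrt\ell/(4x_M^2)$ for bounded $u$. This gives the bound for $B_k$. For $\|f\|_*\le1$ it also gives
$$\max_j|\beta_j|\le C\ell^{-1/2},\qquad\sum|\beta_j|\le C\ell^{1/2},\qquad\sum\beta_j^2\le C.$$
The remainder equals $(\eta^2-\hat\eta^2)\sum\beta_j$. It is negligible because $\hat\eta^2-\eta^2=O_{\mathbb P}(n^{-1/4})$, which follows from $\sum_i(\Delta_i^nX)^2=O_{\mathbb P}(1)$ and Assumption 2.3.

By (6), $N_k(f)$ is a centred quadratic form in the noise with matrix $\sum\beta_j\chi_j\chi_j^\top$. Its diagonal entries are $O(\ell^{1/2}/m)$, so the diagonal part has variance $O(\ell/m)$. The off-diagonal part has variance $2\eta^4\sum\beta_j^2+o(1)$, which tends to the stated limit by dominated convergence. The operator norm of its matrix tends to zero.

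A quadratic form with zero diagonal in centred i.i.d. square-integrable variables is asymptotically normal when the ratio of its operator norm to its Frobenius norm tends to zero (de Jong, 1987, Theorem 5.2). This proves the limit. ∎

*The first stage.* Fix $\zeta$ and let $f=\mathbb 1_{(0,1]}$. By Lemma 5, $\mathbb P(N_k(f)>\zeta)\to1/2-4c$ for some $c>0$. Apply Hoeffding's inequality in each big block and a union bound, using $G\ge\ell^2$. With probability tending to one, in every big block:

- the proportion of bins with $N_k(f)>\zeta$ is below $1/2-3c$;
- the proportion with $|Q_k(f;W)-1|>\zeta$ is below $c$;
- the proportion that are regular and have $|B_k(f)|>\zeta$ is below $c$, where we argue conditionally on $\mathcal F$.

The proportion of irregular bins is also below $c$. Indeed, at most $q$ bins per block contain a large atom, and a càdlàg path oscillates by more than $\zeta$ on a number of bins that is bounded in $n$.

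By Lemmas 3 and 5, more than half of the bins in each block thus satisfy $T_k(f)\le\sigma^2_{(k-1)h}+C\zeta$. The lower bound is symmetric. Up to a uniform $o_{\mathbb P}(1)$, each $\mathrm{Med}_i$ therefore lies between the extremes of $\sigma^2_{(k-1)h}$ over its block.

Let $i_\theta$ be the block containing $\theta$. Then $|\mathrm{Med}_{i_\theta+1}-\mathrm{Med}_{i_\theta-1}|\to|b-a|$ in probability. For $|i-i_\theta|\ge2$, the corresponding differences are at most the second largest absolute jump of $\sigma^2$ plus $o_{\mathbb P}(1)$. Hence $|\hat\imath-i_\theta|\le1$ on $\Omega_1$, except with probability tending to zero.

*The second stage.* It suffices to analyse the three estimators obtained by replacing $\hat\imath$ with $i_\theta-1$, $i_\theta$ or $i_\theta+1$. Fix one of them. Its levels $(\hat a,\hat b)$ are consistent, so $\|\hat w-w\|_*=o_{\mathbb P}(1)$. We may restrict to the $\mathcal F$-event that $(a,b)$ lies in a given compact subset of $\{a,b>0,\ a\ne b\}$.

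Let $\mathcal H$ be generated by $\mathcal F$ and the noise outside the five voting blocks. The location of these blocks is $\mathcal F$-measurable, so the noise inside them is still i.i.d. given $\mathcal H$. Since $\theta>0$, they eventually avoid the observations used for $\hat\eta$. On that event, $\hat\eta$, $\hat a$ and $\hat b$ are $\mathcal H$-measurable.

Let $\xi_k$ be the average of $N_i(\hat w)+B_i(\hat w)$ over window $k$, and let $\bar T_k$ be the left side of (8). In the voting blocks, $\sigma^2$ converges uniformly to $a$ before $\theta$ and to $b$ from $\theta$ on. In particular, every bin there other than $\kappa$ is eventually regular unless it contains a large atom. By Lemmas 3–5, outside an $\mathcal H$-event of vanishing probability, all voting windows without large atoms satisfy
$$\bar T_k-\hat b\int\hat w\le-\tfrac23+C\zeta+\xi_k\quad(k\le\kappa-M),\qquad\bar T_k-\hat b\int\hat w\ge-C\zeta+\xi_k\quad(k>\kappa).$$
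A wrong vote in such a window thus implies $A_k=\{\pm\xi_k\ge1/3-C\zeta\}$, with the plus sign before the jump and the minus sign after it. Given $\mathcal H$, these events are independent within residue classes modulo $M$.

By Lemmas 1 and 5, uniformly over these windows, the conditional law of $\xi_k$ converges in probability to a centred normal law with variance
$$\frac{\pi^4\eta^4}{8x_M^4}\cdot\frac2{3K^4}=\frac1{9z(x_M)^2}.$$
Lemma 2 therefore applies conditionally on $\mathcal H$, with at most $5qM$ exceptional indices and
$$p=\Phi\big(-(1-3C\zeta)z(x_M)\big)+\zeta.$$
For small $\zeta$, $p$ is bounded away from $1/2$. By (9),
$$|\hat\theta_n-\theta|\le\frac{M+1}2h+Dh\le x\rho_n+Dh,$$
which proves the rate.

If $r=0$, all large atoms belong to one finite set that does not depend on $n$. Eventually, the only one in the voting blocks can be at $\theta$ itself. The windows containing $\theta$ are never wrong, so there are no exceptional indices. Lemma 2 gives the bound $4Mp$ for each of the three estimators. Taking conditional expectations given $\mathcal F$ and letting $\zeta\downarrow0$ proves (10). ∎

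### 5.3. Construction of least favourable stopping times

We now work in model (4), with a new bin size satisfying $\sqrt n\le m\le\sqrt n\,\ell$. Put
$$s_j=s\Big(\frac j{\ell-\ell^{3/4}}\Big),\qquad d_j=b-s_j,\qquad1\le j\le m-1.$$
The $d_j$ have a common sign, and $|d_j|\le C\min(1,(j/\ell)^4)$.

In any dimension $n'$, and for $\sigma_i^2\in\{a,b\}$, define a covariance matrix by
$$y^\top\Sigma_0y=\sum_{i=1}^{n'}\sigma_i^2y_i^2+n\eta^2\|\nabla y\|^2,\qquad\|\nabla y\|^2=\sum_{i=1}^{n'}(y_i-y_{i+1})^2,\qquad y_{n'+1}=0.$$
Suppose $\sigma_i^2=b$ on a set $\mathcal B\subset\{2,\dots,n'\}$ of $m-1$ consecutive indices. Regard the $\varphi_j$ as vectors supported on $\mathcal B$, and put
$$\Sigma_1=\Sigma_0-\sum_jd_j\varphi_j\varphi_j^\top,\qquad P^0=N(0,\Sigma_0),\qquad P^1=N(0,\Sigma_1).$$

**Lemma 6.** *The following hold uniformly in $n'$, $\mathcal B$ and $(\sigma_i)$.*

*(i) $\mathrm{KL}(P^1\|P^0)\le C(1+m^4n^{-2}\ell^{-3})$, where $C$ depends only on $a,b,\eta$.*

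*(ii) If $m\sim2xn\rho_n$, then under $P^0$ we have $\log(dP^1/dP^0)\xrightarrow{d}N(-2z(x)^2,4z(x)^2)$.*

*Proof.* Let $\beta_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Up to a common sign, the nonzero ones are the eigenvalues of
$$A=\big(|d_jd_k|^{1/2}\,\varphi_j^\top\Sigma_0^{-1}\varphi_k\big)_{j,k}.$$
The principal submatrix of $\Sigma_0$ on $\mathcal B$ has eigenvectors $\varphi_j$ and eigenvalues $b+v_j$. Since $\Sigma_0$ is tridiagonal, the block linking $\mathcal B$ to its complement has rank at most two. Block inversion gives
$$A=\operatorname{diag}\Big(\frac{|d_j|}{b+v_j}\Big)+A',\qquad\operatorname{rank}A'\le2.\tag{14}$$

(i) Both $\Sigma_0$ and $\Sigma_1$ equal the noise part plus a matrix with spectrum between $a$ and $b$. Thus the $1+\beta_i$ are bounded away from zero and infinity, and $\mathrm{KL}\le C\sum\beta_i^2$. The operator norms of $A$ and of the diagonal matrix in (14) are bounded, so the Frobenius norm of $A'$ is bounded. The claim follows from $\sum d_j^2/v_j^2\le Cm^4n^{-2}\ell^{-3}$.

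(ii) Summation by parts with (5) writes $\omega_j\langle\varphi_j,y\rangle$ as two boundary terms, each at most $\sqrt{2/m}\,\|y\|_\infty$ in absolute value, plus the inner product of $\chi_j$ with a vector of differences of $y$. Bessel's inequality yields
$$\sum_j|d_j|\langle\varphi_j,y\rangle^2\le\frac{16\|y\|_\infty^2}m\sum_j\frac{|d_j|}{\omega_j^2}+2\|\nabla y\|^2\max_j\frac{|d_j|}{\omega_j^2}\le C\frac m\ell\|y\|_\infty^2+C\frac{m^2}{\ell^2}\|\nabla y\|^2.$$
Telescoping from $y_{n'+1}=0$ gives
$$\|y\|_\infty^2\le2\|y\|\,\|\nabla y\|\le n^{-1/2}\big(\|y\|^2+n\|\nabla y\|^2\big).$$
The previous sum is therefore at most $C\ell^{-1/4}y^\top\Sigma_0y$, so $\max|\beta_i|\to0$.

Also $\max_j|d_j|/v_j=O(\ell^{-1/2})$. Hence $A'$ tends to zero in operator norm and, having rank at most two, in Frobenius norm. By (14), dominated convergence and Lemma 1,
$$\frac12\sum_i\beta_i^2=\frac12\sum_j\frac{d_j^2}{(b+v_j)^2}+o(1)\longrightarrow\frac{8x^4}{\pi^4\eta^4}\int\frac{(b-s)^2}{u^4}=4z(x)^2.$$
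Under $P^0$ the log-likelihood ratio equals $\frac12\sum_i\big(\frac{\beta_i}{1+\beta_i}\xi_i^2-\log(1+\beta_i)\big)$ with i.i.d. standard normal $\xi_i$. A Taylor expansion and Lyapunov's theorem give the limit. ∎

Let $\tau\le1/2$ be a stopping time of $W$ with values in $n^{-1}\mathbb Z$. Starting at $\tau$, lay out bins of $m$ observations. Let $Z_i\in\mathbb R^{m-1}$ collect the spectral statistics of $W$ on the $i$-th bin. This vector is determined by the increments between
$$t_i=\tau+\frac{(i-1)m+1}n\qquad\text{and}\qquad t_i'=\tau+\frac{im}n.$$
The $Z_i$ are i.i.d. with standard normal law $P$. From the Brownian bridge of $W$ on $[\tau,\tau+1/n]$, generate i.i.d. uniform variables $U_0,U_1,\dots$. They are known at time $t_1$ and are independent of $\mathcal F_\tau$ and of all grid increments after $\tau$.

Let $Q=\bigotimes_jN(0,s_j/a)$ and $H=\sqrt n\exp(-\ell^{3/4}/4)$. Let $g$ be the $P$-density of $Q$ conditioned on $\{dQ/dP\le H\}$. With $p=1/(H\ell)$ and $N=\lfloor n/(m\ell)\rfloor$, define
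$$\nu^0=\min\{i\ge1:U_i\le p\},\qquad\nu^1=\min\{i\ge1:U_i\le p\,g(Z_i)\},$$
$$\tau^0=t_{\nu^0\wedge N},\qquad\tau^1=t'_{\nu^1\wedge N}.$$
Both $\tau^0$ and $\tau^1$ are grid-valued stopping times in $[\tau+1/n,\tau+1/\ell]$. The first places the jump at the start of an ordinary bin. The second places it at the end of a selected bin.

Let $\mathcal G$ be generated by $\mathcal F_\tau$ and the noise up to time $\tau$. Given $\mathcal G$, the data are equivalent to
$$\mathbf Y=\sqrt n\,\big(Y_{\tau+1/n}-X_\tau,\ \Delta^n_{n\tau+2}Y,\dots,\Delta_n^nY\big).$$
Let $P_i^0,P_i^1$ be the laws of Lemma 6 in which $\mathcal B$ indexes the increments in $(t_i,t_i']$ and the variances switch from $a$ to $b$ at $t_i$.

**Lemma 7.** *For large $n$, both $\nu^0$ and $\nu^1$ are geometric with parameter $p$ and independent of $\mathcal G$, and they exceed $N$ with probability $o(1)$. Let $i\le N$.*

*Under $\mathbb P_{\tau^0}$, the law of $\mathbf Y$ given $\mathcal G$ and $\nu^0=i$ is $P_i^0$. Under $\mathbb P_{\tau^1}$, its law given $\mathcal G$ and $\nu^1=i$ is within total variation distance $\epsilon_i$ of $P_i^1$, where $\sum_ip(1-p)^{i-1}\epsilon_i\to0$. All bounds are uniform in $\tau$.*

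*Proof.* The function $I(s(u)/a)$ is decreasing and has integral one. Under $Q$, the variable $\log(dQ/dP)$ therefore has mean
$$\tfrac12\sum_jI(s_j/a)\le\tfrac12(\ell-\ell^{3/4}).$$
Its variance is $\frac12\sum_j(s_j/a-1)^2=O(\ell)$. Chebyshev's inequality gives $Q(dQ/dP>H)=O(\ell^{-1/2})$. Hence $gP$ is within $o(1)$ of $Q$ in total variation, and for large $n$ we have $g\le2H$ and $pg\le1$. Each bin is thus accepted with probability exactly $p$. Moreover $Np\ge c\,\ell^{-3}\exp(\ell^{3/4}/4)\to\infty$.

The claim for $\tau^0$ holds because $\nu^0$ is independent of the grid increments and the noise.

Given $\nu^1=i$, the $Z_k$ remain independent. The vector $Z_i$ has density $g$, the earlier ones have density $(1-pg)/(1-p)$, and all other increments and the noise keep their law. Replacing the first of these laws by $Q$ and the second by $P$ gives exactly $P_i^1$.

Each rejected bin has $\chi^2$-divergence at most $2Hp^2/(1-p)^2$ from $P$. Their total Kullback–Leibler divergence, averaged over $i$, is thus $O(Hp)=O(1/\ell)$. Pinsker's and Jensen's inequalities finish the proof. ∎

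Now take $m=\lfloor2xn\rho_n\rfloor+2$, so that $t_i'-t_i>2x\rho_n$. For an estimator $\tilde\theta$ and $\iota\in\{0,1\}$, put
$$e_\iota=\mathbb P_{\tau^\iota}\big(|\tilde\theta-\tau^\iota|>x\rho_n\big).$$
Given $\mathcal G$ and $i$, comparing $\tilde\theta$ with $(t_i+t_i')/2$ is a test of $P_i^0$ against $P_i^1$. An error of this test implies an estimation error above $x\rho_n$. For any test and any $\vartheta>0$, the sum of $\vartheta$ times the first error probability and the second is at least $\int\min(\vartheta,dP_i^1/dP_i^0)\,dP_i^0$. Lemmas 6 and 7 therefore give
$$\vartheta e_0+e_1\ge\Psi(\vartheta)-o(1),\qquad\Psi(\vartheta)=\mathbb E\min\big(\vartheta,\,e^{2z(x)\xi-2z(x)^2}\big),\tag{15}$$
uniformly in $\tilde\theta$ and $\tau$, with $\xi$ standard normal. Here $\Psi(1)=2\Phi(-z(x))$, and $\Psi(\vartheta)\to1$ as $\vartheta\to\infty$.

### 5.4. Proof of Theorem 4.2

Let $(x_k)$ list the positive rationals, each infinitely often. Start with $n_0=4$ and $\tau_0=1/4$. Choose a multiple $n_k$ of $n_{k-1}$ with $\log n_k\ge n_{k-1}^2$. Take it so large that (15) holds for $x=x_k$ and $\vartheta=1$ with error at most $1/k$.

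Apply the construction with $n=n_k$ and $\tau=\tau_{k-1}$. Set $\tau_k=\tau^0$ if $U_0\le1/2$, and $\tau_k=\tau^1$ otherwise. This is a stopping time. By (15), every estimator based on sample size $n_k$ satisfies
$$\mathbb P_{\tau_k}\big(|\tilde\theta-\tau_k|>x_k\rho_{n_k}\big)=\frac{e_0+e_1}2\ge\Phi(-z(x_k))-\frac1k.\tag{16}$$
The increasing limit $\theta=\lim_k\tau_k$ is a stopping time with $0\le\theta-\tau_k\le2n_k^{-2}$. In particular $\theta\in[1/4,3/8]$.

Construct the prices with change points $\theta$ and $\tau_k$ from the same $W$. Their uniform distance is at most
$$|\sqrt a-\sqrt b|\sup_{t\le2n_k^{-2}}|W_{\tau_k+t}-W_{\tau_k}|,$$
which has expectation $O(1/n_k)$. Given $W$, the two samples of size $n_k$ are Gaussian shifts of each other. Their total variation distance is at most $C\sqrt{n_k}$ times this uniform distance. The joint laws of $W$ and the data therefore differ by $O(n_k^{-1/2})$, and (16) holds under $\mathbb P_\theta$ up to this error.

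Fix $x>0$ and a rational $x'>x$, and let $k\to\infty$ with $x_k=x'$. Since $2n_k^{-2}=o(\rho_{n_k})$, the upper limit in the theorem is at least $\Phi(-z(x'))$. Let $x'\downarrow x$. ∎

### 5.5. Proof of Theorem 4.3

The lower bound is (15) with $\vartheta=1$ and $\tau=\lceil n/4\rceil/n$.

For the upper bound, the proof of (10) applies to any sequence $\theta_n\in\mathcal T$ in model (4). Indeed, $(a,b)$ is fixed, $\theta_n$ stays away from the boundary, and $\kappa$ is the only irregular bin. The probability bounds in Lemmas 3 and 5 and in (12) do not depend on $\theta_n$. The bound for (13) is the same for every stopping time.

Finally, take $M=\lceil x^4\rceil$. Then $z(x_M)^2=z(x)^2+O(1)$ as $x\to\infty$. The last assertion follows from $\log\Phi(-z)=-z^2/2+O(\log z)$ and (3). ∎

### 5.6. Proof of Proposition 4.4

(i) Use bins with $m=\lfloor\sqrt n\rfloor$, so that $v_1$ is bounded. Under $\mathbb P_t$, the $S_{1k}(Y)$ are independent centred normal variables. Their variance is $a+v_1$ before the bin containing $t$ and $b+v_1$ after it. Let each bin vote by comparing $S_{1k}^2(Y)$ with $(a+b)/2+v_1$ times the median of a squared standard normal variable. The error probabilities are bounded away from $1/2$. Lemma 2 with $M=1$ and $q=0$ gives (11) for $\hat kh$. Enlarging $C_0$ covers small $n$.

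(ii) Apply the construction with $\tau=\lceil n/4\rceil/n$ and $m=\lceil3c\sqrt n\,\ell\rceil$, where $c<1/4$. The $t_i$ are now deterministic. The observations up to time $\tau$ are independent of $\mathbf Y$ and have the same law in both models. We may therefore include them in $P_i^0$ and $P_i^1$ without changing the divergence.

Let $E_i=\{|\tilde\theta_n-t_i'|\le c\ell/\sqrt n\}$. By (11), $P_i^0(E_i)\le C_0e^{-c_0c\ell}$ for large $n$. The data-processing inequality and Lemma 6(i) give
$$P_i^1(E_i)\le\frac{\mathrm{KL}(P_i^1\|P_i^0)+\log2}{\log(1/P_i^0(E_i))}\le\frac{C(1+c^4\ell)}{c_0c\ell-\log C_0}=\frac{Cc^3}{c_0}+o(1).$$
By Lemma 7, the same bound holds for $\mathbb P_{\tau^1}(|\tilde\theta_n-\tau^1|\le c\ell/\sqrt n)$. Let $c\downarrow0$.

(iii) By monotonicity it suffices to consider large $x$, for which the hypothesis holds. With $\tau=\lceil n/4\rceil/n$, the risk $e_0$ is an average of risks at deterministic times, so $e_0\to0$. Then (15) gives $\liminf_ne_1\ge\Psi(\vartheta)$ for every $\vartheta$. Let $\vartheta\to\infty$. ∎
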